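# The Price of Ignoring Shared Tasks in Robust Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with uncertain tasks, one unknown success probability governs transitions from many states. Robust dynamic programming forgets this and lets the opponent choose it anew in each state. This paper determines how much can be lost, for deterministic plans with nonnegative costs in which no task is run twice. With two outcomes per task and at most $d$ tasks per run, backing up one outcome at a time overestimates the worst-case cost by a factor of at most $2^{d/2}$. This is attained for even $d$. For any list of $n$ interval tasks with at most $k$ outcomes each, an explicit formula gives the logarithm of the largest ratio up to $O(\sqrt{kn})$. For any fixed mix of rational intervals, no polynomial-time algorithm achieves a better exponent unless NP = RP.

## Contents

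1. Introduction
2. Background
3. The Price of Independence
4. Examples
5. Discussion and Conclusion

Appendix A: Complete Proof of Theorem 2
Appendix B: Complete Proof of Theorem 3

# 1 Introduction

Robust planning seeks a policy with low expected cost under the worst of a set of models. Dynamic programming solves this problem when the opponent, or *disturber*, chooses transition probabilities independently at each state-action pair [Givan *et al.*, 2000]. Buffet and Aberdeen [2005] use this assumption to make (Labelled) Real-Time Dynamic Programming, (L)RTDP, robust.

Their temporal planning application does not satisfy the assumption. There the intervals belong to *tasks*, and the same task can be started from many states. Their Appendix B.2 observes that the planner therefore guards against models that cannot occur. It does not ask how large the resulting error can be, or whether another efficient planner could avoid it.

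Dependent uncertainty has been studied through

- hardness: general dependencies make robust evaluation NP-hard [Wiesemann *et al.*, 2013], as does inference in many networks of imprecise probabilities [Mauá *et al.*, 2014];
- relaxations that copy shared parameters [Quatmann *et al.*, 2016], and inclusions between such relaxations [Schnitzer *et al.*, 2026];
- bounds on the benefit of coupled uncertainty in robust optimization [Bertsimas *et al.*, 2023].

To our knowledge, the exact approximation ratio for shared tasks has not been determined. The closest mathematical result we know is the extreme ratio between the Frobenius and spectral norms of nonnegative tensors [Cao *et al.*, 2023]. It corresponds to replacing our probability polytopes by Euclidean balls.

We consider deterministic plans that run each task at most once. We give the exponent of the ratio for every list of intervals (Theorems 1 and 2). We then show that it is also the threshold for polynomial-time approximation, for every fixed mix of rational intervals, unless NP = RP (Theorem 3). In this worst-case sense, ignoring the dependencies is as good as any efficient way of respecting them.

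Section 2 defines plans and disturbers, and Section 3 gives the three theorems. Section 4 works through examples. One shows that multiplying intervals along an event tree, as the original planner does, can double the exponent.

# 2 Background

## 2.1 Plans with Uncertain Tasks

A **task** $i$ has at most $k$ outcomes, each with a probability interval. Let $P_i$ be the nonempty polytope of distributions satisfying these constraints, and put
$$\bar p_i(o)=\max_{p\in P_i}p(o).$$
Outcomes with $\bar p_i(o)=0$ are deleted. A vertex of $P_i$ has at most one coordinate strictly inside its interval, so there are at most $k2^{k-1}\le e^{2k}$ vertices. A task is *certain* if $P_i$ is a point, and *vacuous* if $P_i$ is the whole simplex.

We consider acyclic Stochastic Shortest Path problems in which each transition either is deterministic or is an **event** revealing the outcome of one task. Concurrent tasks give successive events. No run resolves the same task twice.

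A deterministic policy, possibly history-dependent, unfolds into a **plan**. This is a finite tree in which

- each internal node names a task and has one child per outcome;
- no task occurs twice on a path from the root;
- each leaf $x$ carries the total cost $f(x)\ge0$ of its run.

RTDP requires positive costs. Adding a small cost per step changes the values below arbitrarily little. Logarithms are natural.

## 2.2 Three Disturbers

**Shared Choices —** A genuine *model* picks one $p_i\in P_i$ per task. The probability of a leaf is the product of the outcome probabilities along its path. Let $J_{\rm true}$ be the largest expected cost over models. The expected cost is affine in each $p_i$, so the maximum is attained by a *vertex model*, in which every $p_i$ is a vertex.

**Choices per Event —** A stronger disturber picks a distribution in $P_i$ separately at each node naming task $i$. For binary tasks this is a biased source in the sense of Santha and Vazirani [1986]. Call the resulting worst-case cost $J_{\rm ev}$. Robust dynamic programming minimizes $J_{\rm ev}$ when each event is treated as a state.

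**Choices per Leaf —** Buffet and Aberdeen group the events between two decisions into one transition. Each joint outcome receives the product of the intervals along its branch, and the disturber picks any distribution within these new intervals. Call the resulting cost $J_{\rm leaf}$.

Each disturber can imitate the previous one, so $J_{\rm true}\le J_{\rm ev}\le J_{\rm leaf}$.

# 3 The Price of Independence

Define $\mathrm{Price}(P_1,\dots,P_n)$ as the supremum of $J_{\rm ev}/J_{\rm true}$ over plans on these $n$ tasks with $J_{\rm true}>0$.

This also measures the quality of decisions. If $\hat\pi$ minimizes $J_{\rm ev}$, then for every deterministic policy $\pi$,
$$J_{\rm true}(\hat\pi)\le J_{\rm ev}(\hat\pi)\le J_{\rm ev}(\pi)\le \mathrm{Price}\cdot J_{\rm true}(\pi).$$
Conversely, offer the planner a given plan and an alternative with a sure cost just below that plan's $J_{\rm ev}$. It takes the alternative, and loses nearly the factor $J_{\rm ev}/J_{\rm true}$.

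**Guessing and Covering —** A disturber who must commit to one model has two simple strategies. It can *guess* one leaf and give each outcome on that path its largest probability. This is possible because the tasks on a path are distinct. It can also *cover* all leaves with fixed distributions $q_i\in P_i$. Writing $\bar p(x)$ and $q(x)$ for the products along the path to $x$, we get
$$\bar p(x)f(x)\le J_{\rm true}\quad\text{for all }x,\qquad \sum_x q(x)f(x)\le J_{\rm true}.\tag{1}$$

These two facts determine the exponent. For $0<\theta\le1$, put
$$E_\theta(P)=\inf_{q\in P,\ q>0}\ \max_{p\in P}\ \theta\log\sum_o\frac{p(o)^{1/\theta}}{\bar p(o)\,q(o)^{1/\theta-1}},\tag{2}$$
and
$$\mathcal E(P_1,\dots,P_n)=\inf_{0<\theta\le1}\sum_{i=1}^nE_\theta(P_i).$$
Taking $p=q$ in (2) shows that $E_\theta\ge0$.

## 3.1 An Upper Bound

**Theorem 1.** *For every plan and every $\theta\in(0,1]$,*
$$J_{\rm ev}\le J_{\rm true}\cdot\exp\Big(\max_{\text{paths}}\ \sum_{i\text{ on the path}}E_\theta(P_i)\Big).$$
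*In particular, a plan of depth at most $d$ satisfies $J_{\rm ev}\le k^{d/2}J_{\rm true}$, whatever the intervals and the total number of tasks.*

*Proof.* Put $r=1/\theta$ and fix positive $q_i\in P_i$. Let $Q(x)$ be the leaf probabilities produced by any choices per event. We have
$$Qf=(\bar pf)^\theta\,(qf)^{1-\theta}\,\big(Q^r\bar p^{-1}q^{1-r}\big)^\theta .$$
Bound the first factor by (1), then apply Hölder's inequality and (1) again:
$$\sum_xQ(x)f(x)\le J_{\rm true}\Big(\sum_x\frac{Q(x)^r}{\bar p(x)q(x)^{r-1}}\Big)^\theta .$$
Each summand on the right is a product along a path. By induction from the leaves, the sum is at most the largest product, along a path, of the numbers
$$\max_{p\in P_i}\sum_o \frac{p(o)^r}{\bar p_i(o)\,q_i(o)^{r-1}}.$$
Optimizing each $q_i$ proves the first claim.

For the second, let $q$ maximize $\sum_o\log q(o)$ over $P$. Then $q>0$, and first-order optimality gives $\sum_op(o)/q(o)\le k$ for every $p\in P$. Since $p\le\bar p$, this yields $E_{1/2}(P)\le\frac12\log k$. □

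## 3.2 Plans that Attain the Bound

**Profiles —** A *profile* for $P$ is a distribution $\nu$ on pairs $(p,o)$, where $p$ is a vertex of $P$ and $p(o)>0$. It describes what the disturber chooses, and what then happens, on the runs that carry the cost.

Let $q_\nu$ maximize $\mathbb E_\nu\log q(o)$ over $q\in P$. First-order optimality, familiar from log-optimal investment [Bell and Cover, 1980], gives
$$\mathbb E_\nu\big[q'(o)/q_\nu(o)\big]\le1\qquad\text{for all }q'\in P.\tag{3}$$
On the support of $\nu$, define two scores:
$$\gamma(p,o)=\log\frac{p(o)}{\bar p(o)\,\nu(o|p)},\qquad \kappa(p,o)=\log\frac{p(o)}{q_\nu(o)}.$$
Their means $G(\nu)=\mathbb E_\nu\gamma$ and $C(\nu)=\mathbb E_\nu\kappa$ measure the losses from guessing and from covering.

**Lemma 1.** *With the maximum taken over profiles $\nu_i$ for $P_i$,*
$$\mathcal E(P_1,\dots,P_n)=\max_{\nu_1,\dots,\nu_n}\min\Big\{\sum_iG(\nu_i),\ \sum_iC(\nu_i)\Big\}.$$

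*Proof.* The function $G$ is the conditional entropy of $o$ given $p$ plus a linear term, so it is concave and continuous. The function
$$C(\nu)=\inf_{q\in P,\,q>0}\mathbb E_\nu\log\frac{p(o)}{q(o)}$$
is concave, bounded and upper semicontinuous.

Fix $\theta$ and $q>0$, and maximize $\theta G(\nu)+(1-\theta)\mathbb E_\nu\log(p(o)/q(o))$ over $\nu$. For each vertex $p$, Gibbs' variational formula gives the best $\nu(\cdot|p)$, and its value is the expression maximized in (2). The sum in (2) is convex in $p$, so its maximum over vertices equals its maximum over $P$.

The minimax theorem [Sion, 1958], applied to $\nu$ and $q$, now gives
$$\max_\nu\,[\theta G(\nu)+(1-\theta)C(\nu)]=E_\theta(P).$$
Sum over the tasks and apply the minimax theorem again, to $(\nu_1,\dots,\nu_n)$ and $\theta$. □

**Theorem 2.** *For any $n$ interval tasks with at most $k$ outcomes each, and $\mathcal E=\mathcal E(P_1,\dots,P_n)$,*
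$$\mathcal E-17\sqrt{kn}\ \le\ \log\mathrm{Price}(P_1,\dots,P_n)\ \le\ \mathcal E.$$

*Proof.* (details in Appendix A) The upper bound follows from Theorem 1. For the lower bound, label each node of a full tree with a random vertex. Put the cost on runs whose labels and outcomes look like samples from the optimal profiles. A disturber choosing per event can follow the labels. A fixed model can do little better than guess an initial segment of the run and cover the rest. If the tasks are suitably ordered, every such split loses at least $\mathcal E$ in the exponent. □

## 3.3 No Efficient Planner Does Better

Fix polytopes $P_1,\dots,P_n$ with rational intervals, now regarded as task *types*. A plan is **$D$-regular** if every path resolves exactly $D$ tasks of each type and no others. Different paths may use different tasks. By Theorem 1, dynamic programming approximates $J_{\rm true}$ within a factor $e^{D\mathcal E}$ on these plans.

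**Theorem 3.** *Fix these types and $0<\epsilon<\mathcal E(P_1,\dots,P_n)$, and put $\rho=e^{D(\mathcal E-\epsilon)}$. Unless NP = RP, no randomized polynomial-time algorithm solves either problem below. Plans are given explicitly as trees with rational costs, and $D$ may be required to exceed any fixed bound.*

1. *Given a $D$-regular plan, output a number in $[J_{\rm true},\rho J_{\rm true}]$.*
2. *Given two $D$-regular plans, select one whose $J_{\rm true}$ is at most $\rho$ times the smaller of the two.*

*Proof.* (details in Appendix B) We draw the labels of the previous construction from a hard constraint satisfaction instance. If the instance is nearly satisfiable, one model follows the labels on enough runs. Otherwise, inequality (3) turns any model that predicts the labels well into an assignment that satisfies too many constraints. □

# 4 Examples

## 4.1 Copying

Run $d/2$ certain tasks, each uniform on $k$ outcomes, followed by $d/2$ vacuous ones. Charge 1 if the second half of the outcomes repeats the first half, and 0 otherwise. Then $J_{\rm ev}=1$, while every model has cost $k^{-d/2}$. The bound $k^{d/2}$ is therefore attained for even $d$.

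These two types have $E_\theta=\theta\log k$ and $E_\theta=(1-\theta)\log k$, so together $\mathcal E=\log k$. By Theorem 3, for fixed $k\ge2$ and $\epsilon>0$, no polynomial-time algorithm achieves the ratio $k^{(1/2-\epsilon)d}$ unless NP = RP.

## 4.2 Identical Intervals

For $n$ copies of one polytope $P$, the exponent is $n\mathcal E(P)$. It vanishes if the task is certain or vacuous: take $\theta\to0$ or $\theta=1$, respectively.

In every other case it is positive. Let $p^o$ be a vertex attaining $\bar p(o)$, and put $Z=\sum_o\bar p(o)>1$.

- The profile $\nu(p^o,o)=\bar p(o)/Z$ has $G\ge0$ and $C\ge\log Z>0$.
- Choose $o_0$ with $\bar p(o_0)<1$. The profile $\nu(p^{o_0},o)=p^{o_0}(o)$ has $G>0$ and $C=0$.

By concavity, the average of these profiles has both $G>0$ and $C>0$.

For a success probability in $[b,a]$, with $b=1-a$ and $\frac12<a<1$, there is a closed form. By symmetry and concavity, we may take the two vertices equally likely, each producing its less likely outcome with frequency $\eta$. With $h$ the binary entropy,
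$$G=h(\eta)-\eta\log\frac ab,\qquad C=\log(2a)-\eta\log\frac ab.$$
Maximizing the smaller of the two gives
$$\mathcal E(P)=h(\eta^*)-\eta^*\log\frac ab,\qquad \eta^*=\min\{b,\ h^{-1}(\log 2a)\},$$
where $h^{-1}$ takes values in $[0,\frac12]$.

## 4.3 Multiplying Intervals

**Proposition 1.** *For binary tasks with interval widths $w_1,\dots,w_n$,*
$$J_{\rm leaf}\le J_{\rm true}\prod_i(1+w_i).$$
*For any such list, equality holds for a plan that uses one additional certain task and has $J_{\rm ev}=J_{\rm true}>0$.*

*Proof.* The distribution $q_i=\bar p_i/(1+w_i)$ lies in $P_i$. It is the normalized maximum of Shtarkov [1987]. A disturber choosing per leaf gives a run $x$ probability at most $\bar p(x)\le q(x)\prod_i(1+w_i)$. Now use (1).

For equality, assume some width is positive, since otherwise there is nothing to prove. Add a task that causes an accident with known probability $\delta$. Resolve all tasks in one transition, and charge 1 for an accident and 0 otherwise. Then $J_{\rm true}=J_{\rm ev}=\delta$.

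Put $Z=\prod_i(1+w_i)$. The accident leaves have total upper bound $\delta Z$. The other leaves can carry any total mass between $(1-\delta)\prod_i(1-w_i)$ and $(1-\delta)Z$. For small $\delta$ this range contains $1-\delta Z$, so $J_{\rm leaf}=\delta Z$. □

With $d-1$ vacuous tasks the ratio is $2^{d-1}$, whereas backing up event by event never exceeds $2^{d/2}$. Table 1 compares the two methods.

| Interval | Per event: $e^{\mathcal E(P)}$ | Per leaf: $1+w$ |
|---|---|---|
| $[0.45,\,0.55]$ | 1.096 | 1.1 |
| $[0.3,\,0.7]$ | 1.281 | 1.4 |
| $[0.1,\,0.9]$ | 1.111 | 1.8 |
| $[0,\,1]$ | 1 | 2 |

Table 1: Worst-case factor per task. The last column allows one additional certain task.

## 4.4 Retrying

The square root depends on tasks being run only once. Take $d/2$ vacuous binary tasks and allow one retry of each. Charge 1 if every task first fails and then succeeds. Then $J_{\rm ev}=1$ and $J_{\rm true}=2^{-d}$. This is the worst possible at depth $d$, because the upper bound of Proposition 1 remains valid with one factor per execution.

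# 5 Discussion and Conclusion

These results are worst cases over plans. The plans in Theorems 2 and 3 are random constructions, and we do not claim that building or military operations resemble them. The exponents for restricted plans, such as those with few states per stage, remain open. So does the true order of the error term in Theorem 2.

We have also restricted attention to deterministic policies. A randomized policy is covered by counting its coin tosses as certain tasks, which increases the depth.

**Conclusion —** When tasks are run at most once, the cost of ignoring their shared probabilities is governed by the quantity $\mathcal E$, which depends only on the intervals. Backing up event by event achieves this exponent, and no efficient algorithm improves on it for a fixed rational mix unless NP = RP. Multiplying intervals before the backup can be much worse, so an implementation of robust (L)RTDP should keep its event trees.

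# A Complete Proof of Theorem 2

The construction is a random coding argument on a tree. We first need a tail bound strong enough to handle all vertex models at once.

## A.1 Weights on a Random Tree

**Lemma 2.** *Consider a tree of depth $H\ge1$ with at most $M$ children per node and independent random labels at its internal nodes. Each leaf $x$ has a weight $W(x)\ge0$ determined by the labels of its ancestors. Let $B>0$. Suppose that for every node $u$, including the root and the leaves,*
$$\mathbb E\Big[\sum_{x\text{ at or below }u}W(x)\ \Big|\ \text{labels strictly above }u\Big]\le B.$$
*Then for every integer $N\ge1$, the total weight $Z=\sum_xW(x)$ satisfies*
$$\Pr(Z>eNHMB)\le e^{-N}.$$

*Proof.* We have $\mathbb EZ\le B$. Fix leaves $x_1,\dots,x_j$ and condition on the labels of the set $T$ of their strict ancestors. This determines $W(x_1),\dots,W(x_j)$.

At most $jHM$ nodes lie outside $T$ and have their parent in $T$. Their subtrees partition the leaves and contain no node of $T$. Each therefore has conditional expected weight at most $B$.

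Multiplying by $W(x_1)\cdots W(x_j)$ and summing over $x_1,\dots,x_j$ gives $\mathbb EZ^{j+1}\le jHMB\,\mathbb EZ^j$. Hence $\mathbb EZ^N\le(NHMB)^N$, and Markov's inequality concludes. □

## A.2 Optimal Profiles

**Lemma 3.** *If the profiles attain the maximum in Lemma 1, each satisfies $\mathbb E_\nu\gamma^2\le8k$ and $\mathbb E_\nu\kappa^2\le8k$.*

*Proof.* On the support of $\nu$, define the nonnegative variables
$$\alpha=-\log\nu(o|p),\qquad \lambda=\log\frac{\bar p(o)}{p(o)},\qquad \omega=\log\frac{\bar p(o)}{q_\nu(o)}.$$
Then $\gamma=\alpha-\lambda$ and $\kappa=\omega-\lambda$.

Clearly $\mathbb Ee^\alpha\le k$. Applying (3) to a vertex $p^o$ attaining $\bar p(o)$ gives $\nu(o)\bar p(o)/q_\nu(o)\le1$, so $\mathbb Ee^\omega\le k$ as well. Thus $\mathbb E\alpha^2$ and $\mathbb E\omega^2$ are at most $2k$.

We claim that $\lambda\le\alpha+1$. Suppose this fails at an atom $(p,o)$ of mass $m$, and move that mass to $(p^o,o)$. The marginal of $o$ is unchanged, so $C$ increases by $m\lambda>0$.

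The conditional entropy is $\sum_p\psi(\nu(p,\cdot))$, where
$$\psi(v)=\sum_ov_o\log\frac{\|v\|_1}{v_o}.$$
The function $\psi$ is nondecreasing in each coordinate, so adding the mass at $p^o$ does not decrease it. Removing the atom at $p$ decreases it by $\nu(p)\,h(m/\nu(p))\le m(\alpha+1)$. Hence $G$ increases by at least $m(\lambda-\alpha-1)>0$. Both sums in Lemma 1 increase, which contradicts optimality.

It follows that $\mathbb E\lambda^2\le4k+2$. Finally, $(y-z)^2\le y^2+z^2$ for $y,z\ge0$, so both second moments are at most $6k+2\le8k$. □

## A.3 The Plan

Take optimal profiles $\nu_t$, and write $G_t=G(\nu_t)$, $C_t=C(\nu_t)$ and $q_t=q_{\nu_t}$. Order the tasks so that $G_t-C_t$ is nonincreasing. The left side of the next inequality is then concave in $m$, so it is smallest at $m=0$ or $m=n$:
$$\sum_{t\le m}G_t+\sum_{t>m}C_t\ \ge\ \min\Big\{\sum_tG_t,\sum_tC_t\Big\}=\mathcal E.\tag{4}$$

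The plan runs all tasks in this order. Label each node naming task $t$ with an independent vertex drawn from the vertex marginal of $\nu_t$. A leaf determines a sequence $(p_t,o_t)_{t\le n}$ of labels and outcomes.

Put $\Delta=\sqrt{32kn}$. Call such a sequence *good* if each pair lies in the support of its profile and, for all $m$,
$$\sum_{t\le m}(\gamma_t-G_t)\ge-\Delta,\qquad \sum_{t>m}(\kappa_t-C_t)\ge-\Delta.$$
Apply Kolmogorov's maximal inequality forwards and backwards, using Lemma 3. A sequence drawn from $\nu_1\otimes\dots\otimes\nu_n$ is good with probability at least $1-2\cdot8kn/\Delta^2=\frac12$.

Give good leaves the cost
$$f(x)=\prod_t\frac{\nu_t(o_t|p_t)}{p_t(o_t)},$$
and give all other leaves cost zero.

**Choices per Event —** Following the labels yields the expected cost
$$X=\sum_{x\text{ good}}\ \prod_t\nu_t(o_t|p_t).$$
Here $0\le X\le1$ and $\mathbb EX\ge\frac12$. So $J_{\rm ev}\ge\frac14$ with probability at least $\frac13$.

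**Shared Choices —** Fix a vertex model $(q'_t)$ and put $W(x)=f(x)\prod_tq'_t(o_t)$. Each factor of $W(x)$ can be handled in two ways:
$$\frac{q'(o)\nu(o|p)}{p(o)}\le e^{-\gamma(p,o)},\qquad \frac{q'(o)\nu(o|p)}{p(o)}=e^{-\kappa(p,o)}\,\nu(o|p)\frac{q'(o)}{q_\nu(o)}.\tag{5}$$
Consider a node at depth $m$. Use the first relation for $t\le m$ and the second for $t>m$. By (4), every good leaf at or below this node satisfies
$$W(x)\le e^{2\Delta-\mathcal E}\prod_{t>m}\nu_t(o_t|p_t)\frac{q'_t(o_t)}{q_t(o_t)}.$$
Sum the product over the remaining outcomes, omitting pairs outside the supports, and average over the remaining labels. The result is $\prod_{t>m}\mathbb E_{\nu_t}[q'_t/q_t]$, which is at most 1 by (3).

Lemma 2 therefore applies with $H=n$, $M=k$ and $B=e^{2\Delta-\mathcal E}$. Take $N=2kn+2$. There are at most $e^{2kn}$ vertex models, so $J_{\rm true}\le eNknB$ except with probability at most $e^{-2}<\frac13$.

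Some labelling satisfies both bounds. For that plan, since $N\le4kn$,
$$\log\frac{J_{\rm ev}}{J_{\rm true}}\ge\mathcal E-2\sqrt{32kn}-\log\big(16e(kn)^2\big)\ge\mathcal E-17\sqrt{kn}.\qquad\square$$

# B Complete Proof of Theorem 3

Turning a relaxation gap into a hardness result follows the philosophy of Raghavendra [2008], although no Unique Games assumption is needed here. Sampling constraints to keep the instance small is an idea of Zuckerman [1996].

## B.1 The Starting Problem

We use the main theorem of Chan [2016].

> Let $A$ be a finite abelian group and $K\ge3$. Let $\mathcal C$ be a subgroup of $A^K$ such that any two coordinates of a uniform element of $\mathcal C$ are uniform on $A^2$. An instance is a distribution over constraints, each requiring that $K$ variables, one from each of $K$ disjoint sets, take values in a given coset of $\mathcal C$. For every $\delta>0$, it is NP-hard to distinguish instances of value at least $1-\delta$ (YES) from instances of value at most $|\mathcal C|/|A|^K+\delta$ (NO).

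Take $A=\mathbb F_R$ with $R$ prime, and $K=(R^m-1)/(R-1)$ with $m\ge2$. Let $\mathcal C$ list the values of each linear form on one nonzero point from each line through the origin of $\mathbb F_R^m$. This subgroup has the required property, and $|\mathcal C|=R^m\le RK$. Put $\delta=\min\{\frac12,|\mathcal C|R^{-K}\}$.

Draw a constraint, and then a uniform tuple satisfying it. This produces a **claim** "$y_1=b_1,\dots,y_K=b_K$" about $K$ distinct variables. An assignment satisfies the claim with probability equal to its value divided by $|\mathcal C|$. Hence:

- in the YES case, some assignment satisfies the claim with probability at least $1/(2RK)$;
- in the NO case, every assignment satisfies it with probability at most $2R^{-K}$.

## B.2 The Reduction

**Constants —** Put $\xi=\epsilon/(n+3)$. The functions $G$ and $C$ are concave and bounded on a simplex, hence lower semicontinuous. By Lemma 1, for a large prime $R$ there are profiles $\nu_i$, with all masses multiples of $1/R$, such that
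$$\min\Big\{\sum_iG_i,\sum_iC_i\Big\}\ge\mathcal E-\xi.$$
Order the types so that $G_i-C_i$ is nonincreasing. Choose maps $\varphi_i$ from $\mathbb F_R$ to the vertices of $P_i$ that send the uniform distribution to the vertex marginal of $\nu_i$.

Call a sequence of $K$ pairs in the support of $\nu_i$ *typical* if
$$\sum\gamma\ge K(G_i-\xi)\quad\text{and}\quad\sum\kappa\ge K(C_i-\xi).$$
Choose $K$, of the form above, so large that:

- for each $i$, a sample from $\nu_i^{\otimes K}$ is typical with probability at least $\frac12$;
- $n\log(8RK)+3\le\xi K$.

All these objects are fixed, so typicality can be read from a finite table.

**The Plan —** Let $s$ be a sufficiently large upper bound on the size of the instance. Put $L=\lceil\log s\rceil$ and $D=KL$. The plan has $nL$ successive *blocks* of $K$ events. The first $L$ blocks have type 1, the next $L$ have type 2, and so on.

There is one task $(\ell,y,g)$ for each block index $\ell$, variable $y$ and shift $g\in\mathbb F_R$. Its type is that of block $\ell$.

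At each node where a block $\ell$ of type $i$ begins, independently draw a claim and uniform shifts $g_1,\dots,g_K$. The block runs the distinct tasks $(\ell,y_t,g_t)$, and its labels are
$$p_t=\varphi_i(b_t+g_t),\qquad t=1,\dots,K.$$
Given the claim, these labels are independent samples from the vertex marginal of $\nu_i$.

A block contributes the factor $\prod_t\nu_i(o_t|p_t)/p_t(o_t)$ if its labels and outcomes are typical, and zero otherwise. The cost of a leaf is the product of its block factors. The plan is $D$-regular and has rational costs. It has at most $k^{nKL}$ leaves, which is polynomial in $s$.

## B.3 The Two Cases

**YES —** Let $\sigma$ be the good assignment. Give task $(\ell,y,g)$ of type $i$ the distribution $\varphi_i(\sigma(y)+g)$. In any block whose claim is satisfied by $\sigma$, this model agrees with the labels.

Let $X$ be the contribution to the expected cost from runs on which all claims are satisfied. It is a sum of products of terms $\nu_i(o_t|p_t)$, so $0\le X\le1$. Each block has a satisfied claim and typical outcomes with expected weight at least $1/(4RK)$. Therefore
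$$\mathbb EX\ge\beta:=(4RK)^{-nL}.$$
It follows that $J_{\rm true}\ge\beta/2$ with probability at least $\beta/2$. Note that $1/\beta$ is polynomial in $s$.

**NO —** Fix a vertex model $q'$ and a block index $\ell$ of type $i$. For a variable $y$ and $b\in\mathbb F_R$, put
$$a_y(b)=\frac1R\sum_{g}\sum_o\nu_i\big(o\,|\,\varphi_i(b+g)\big)\frac{q'_{(\ell,y,g)}(o)}{q_{\nu_i}(o)},$$
omitting pairs outside the support of $\nu_i$. Averaging over $b$ for each $g$, and using (3), gives $\frac1R\sum_ba_y(b)\le1$.

We can therefore assign values to the variables independently, giving $y$ the value $b$ with probability at least $a_y(b)/R$. The variables of a claim are distinct, so the NO condition implies
$$\mathbb E_{\rm claim}\prod_{t=1}^Ka_{y_t}(b_t)\le R^K\cdot2R^{-K}=2.\tag{6}$$

View the plan as a tree whose edges are whole blocks, so that $H=nL$ and $M=k^K$. Weight each leaf by its cost times its probability under $q'$, and fix a node of this tree.

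- By the first relation in (5), a block of type $i$ above the node contributes a factor of at most $e^{-K(G_i-\xi)}$.
- By the second relation in (5), and by (6), a block of type $i$ below the node contributes at most $2e^{-K(C_i-\xi)}$, after summing over its outcomes and averaging over its shifts and claim.

The blocks are ordered as required for the concavity argument in (4). Hence Lemma 2 applies with
$$B=2^{nL}\exp\big(-D(\mathcal E-(n+1)\xi)\big).$$
There are at most $nLsR$ tasks. Take $N=2knLsR+s$ and a union bound over vertex models. For large $s$ we have $eNHM\le e^{2L}$, so
$$J_{\rm true}\le e^{2L}B$$
except with probability at most $e^{-s}$.

**The Gap —** Call a plan *high* if $J_{\rm true}\ge\beta/2$, and *low* if $J_{\rm true}\le e^{2L}B$. The logarithm of the ratio between these thresholds is at least
$$D\big(\mathcal E-(n+1)\xi\big)-L\big(n\log(8RK)+3\big)\ \ge\ D\big(\mathcal E-(n+2)\xi\big)\ >\ \log\rho.$$

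## B.4 From Selection to Satisfiability

An algorithm for problem 1 solves problem 2 by selecting the smaller estimate. So it suffices to consider a selector for problem 2. Given a high plan and a low plan, it must select the low one. Majority voting makes its error probability on such pairs exponentially small.

We adapt the self-reduction argument of Selman [1979]. Given a Boolean formula, fix its first variable in both ways. Reduce the two resulting formulas to Chan's problem, using a common size bound $s$. For each formula, generate a list of $\lceil2s/\beta\rceil$ independent plans. Except with exponentially small probability, a satisfiable formula's list contains a high plan, and an unsatisfiable formula's list contains only low plans.

Repeatedly give the selector one plan from each list, and discard the plan it selects. Stop when one list is empty, and keep the other formula. If exactly one formula is satisfiable, its high plan is never discarded, so that formula is kept.

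Repeating this for each variable finds a satisfying assignment with high probability whenever one exists. The assignment can be checked, so SAT lies in RP. □
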